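# Portal Nodes Screening without the Network: The Minimax Boundary for Sparse Portals with Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network autoregression, the portal nodes are the few users whose responses enter the responses of others. We determine how strong they must be to be recovered when the network is not observed. Consider $T$ snapshots of $Y_t=BY_t+\mathcal E_t$ on $N$ nodes, with independent sub-Gaussian errors of equal variance. The unknown matrix $B$ has zero diagonal and at most $s$ nonzero columns, where $2\le s\le\sqrt{N/\log N}$, and $I-B$ is invertible. Signs, feedback loops and condition numbers are unrestricted. Once $T\gtrsim s\log N$, the minimax boundary for exact recovery, in terms of the smallest squared norm of a nonzero column, is of order
$$\delta=\sqrt{N\log N}/T+\sqrt{(\log N)/T}.$$
A forward procedure built from convex quadratic programs attains this boundary in polynomial time when $T\gtrsim s^2\log N$. A lower bound for low-degree polynomial tests gives evidence that efficient methods cannot avoid the quadratic dependence on $s$. If the error variances differ by a bounded factor $1+h$, the boundary becomes $\delta+h$; for general $h$ we attain it only by exhaustive search. For Gaussian errors of equal variance, we also give confidence intervals that are valid after selection.

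KEY WORDS: Network Autoregression; Portal Nodes; Unobserved Network; Minimax Rate; Computational Barrier.

## 1. INTRODUCTION

A platform that wishes to spread a message needs to know which of its users move the others. Activity records are usually easy to collect. The network along which influence travels is harder to obtain, since follower lists may be private and do not show who pays attention to whom. Moreover, the number of users $N$ is typically far larger than the number of periods $T$.

Zhu et al. (2019) formalized the search for such users, which they call *portal nodes*, in a network autoregression model (NAM) with a known weight matrix $W$ and sparse node-specific influential powers. When the portal columns of $W$ have squared norm of order $N^\zeta$, their screening theory uses more than $N^{2-2\zeta}\log N$ periods. It needs eigenvalue conditions and returns a superset of the portal nodes. Peng (2019) and Wu et al. (2022) also estimate node-specific influence on a known network.

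A second stream of work looks for influential units from outcomes alone. Brownlees and Mesters (2021) rank units by the column norms of the inverse covariance matrix. Parker and Sul (2016) and Kapetanios et al. (2021) compare units with estimated common factors. Sánchez Gómez et al. (2025) find a bounded number of hubs from eigenvectors of the inverse covariance matrix; with the sample covariance, their guarantee needs $T\gtrsim N$. The closest result is that of Sood and Hastie (2023), in whose model a few observed variables drive all the others. They prove that an exhaustive subset search is consistent when the number of drivers is fixed, their covariance is well conditioned, $N/T$ converges to a constant, and each driver has at least $N^{1/2+\epsilon}$ substantial followers.

These results do not say how weak a portal node may be, or how short the panel. Nor do they cover many portal nodes that influence one another. That case is difficult because feedback can make the covariance matrix arbitrarily ill conditioned, and the effects of different portal nodes can cancel. Removing condition numbers is a recognized obstacle in neighboring problems. Kelner et al. (2024) do so for sparse regression with low-rank-plus-diagonal designs. Daskalakis et al. (2025) do so for acyclic Gaussian models, with a polynomial-time algorithm under bounded variances.

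We give a network-free theory that is uniform over all feedback patterns. Suppose the errors are independent and sub-Gaussian with equal variances. Suppose there are at most $s$ portal nodes, where $2\le s\le\sqrt{N/\log N}$, and the squared effects of each one sum to at least $\theta^2$. Then
$$T\gtrsim\frac{\sqrt{N\log N}}{\theta^2}+\frac{\log N}{\theta^4}+s\log N\tag{1.1}$$
periods suffice for exact recovery. The first two terms are necessary, and the third is necessary up to a factor $\log(2+s\theta^2)$. Our main result is a polynomial-time procedure that achieves (1.1) with $s^2$ in place of $s$, without knowing $s$, $\theta$ or the noise level. In the setting of Zhu et al. (2019), with $s$ fixed and nonzero influential powers bounded away from zero, it finds exactly the portal nodes from order $N^{1/2-\zeta}\sqrt{\log N}+\log N$ periods and never uses $W$.

Section 2 presents the model, the procedures and their guarantees. Section 3 treats estimation after screening, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

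## 2. NETWORK-FREE PORTAL NODES SCREENING

### 2.1. Model and Notations

Let $Y_t\in\mathbb R^N$ collect the responses in period $t$. We observe
$$Y_t=BY_t+\mathcal E_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $\mathcal E_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$. The matrix $B=(b_{ij})$ is unknown, $b_{ii}=0$ for all $i$, and $S=I-B$ is invertible. Define the *total influence* of node $j$ and the portal set by
$$\theta_j=\Big(\sum_i b_{ij}^2\Big)^{1/2},\qquad \mathcal M=\{j:\theta_j>0\}.$$
The NAM of Zhu et al. (2019) has $B=W\operatorname{diag}(d_1,\dots,d_N)$, so that $\theta_j=|d_j|\,\|W_{\cdot j}\|$.

Let $\mathbb Y\in\mathbb R^{T\times N}$ have rows $Y_t^\top$ and columns $y_1,\dots,y_N$, and let $\mathbb Y_U$ consist of the columns in $U$. Put $K=\mathbb Y\mathbb Y^\top\in\mathbb R^{T\times T}$, with eigenvalues $\lambda_1(K)\ge\dots\ge\lambda_T(K)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Three scales recur:
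$$\eta=\sqrt{\frac{\log N}{T}},\qquad \Delta=\sqrt{NT}+T,\qquad \delta=\frac{\eta\Delta}{T}=\frac{\sqrt{N\log N}}{T}+\eta.\tag{2.2}$$

**Remark 1.** If $\operatorname{cov}(\mathcal E_t)=\sigma^2I$, then $\Omega=\operatorname{cov}(Y_t)^{-1}=S^\top S/\sigma^2$. Hence
$$\sigma^2\Omega_{jj}=1+\theta_j^2.\tag{2.3}$$
So every $\theta_j$ is identified as soon as one node is not a portal. The matrix $B$ need not be identified: if it is antisymmetric, then $B$ and $-B$ give the same covariance. Identity (2.3) is familiar from acyclic models (Ghoshal and Honorio, 2017; Chen et al., 2019). The task is to exploit it when $T\ll N$ and $\Omega$ has dense rows and no eigenvalue bounds.

### 2.2. The Screening Procedure

We first estimate the noise level. Let $r=\lfloor\sqrt{\min(N,T)}\rfloor$. Let $\widehat\sigma^2$ be $\{N(T-r)\}^{-1}\sum_{i>r}\lambda_i(K)$, rounded down to an integer power of $1+1/N$. Set
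$$\widehat\nu=\widehat\sigma^2(N-C_1\Delta),\qquad \lambda=C_2\eta,$$
where $C_1,C_2$ are constants. Given a set $\mathcal A$ of nodes already selected, the screening measure of $j\notin\mathcal A$ is
$$\psi_j(\mathcal A)=\min_{z\in\mathbb R^T}\Big\{\sum_{k\ne j}(y_k^\top z)^2-\widehat\nu\|z\|^2:\ y_j^\top z=1,\ \ \mathbb Y_{\mathcal A}^\top z=0,\ \ \max_{k\ne j}|y_k^\top z|\le\lambda\Big\}.\tag{2.4}$$
The value is $+\infty$ if the constraints are infeasible. On the feasible set the objective equals $z^\top(K-\widehat\nu I)z-1$. Thus (2.4) is a convex quadratic program whenever $K-\widehat\nu I$ is positive definite.

**Algorithm 1** (Forward Portal Screening)

1. Set $\mathcal A=\emptyset$. If $K$ has rank at most $r$, or $K-\widehat\nu I$ is not positive definite, go to Step 3.
2. While $\mathcal A$ omits some node and
$$\max_{j\notin\mathcal A}\psi_j(\mathcal A)>(1+h)(1+C_3\eta)\min_{j\notin\mathcal A}\psi_j(\mathcal A),$$
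add a maximizer of $\psi_j(\mathcal A)$ to $\mathcal A$.
3. Return $\widehat{\mathcal M}=\mathcal A$.

Here $C_3$ is a constant and $1+h$ bounds the ratio of the error variances, so $h=0$ when they are equal. The algorithm solves at most $N^2$ convex quadratic programs, each in polynomial time (Kozlov et al., 1980).

**Remark 2.** For intuition, take equal variances. Let $z$ be the shortest vector with $y_j^\top z=1$ that is orthogonal to all other portal series. For a non-portal $i\neq j$, the number $y_i^\top z$ is $b_{ij}$ plus noise of variance $\sigma^2\|z\|^2$. The sum in (2.4) therefore measures the influence of $j$ on the non-portals, with a bias of about $N\sigma^2\|z\|^2$. The negative ridge term removes as much of this bias as convexity allows. The part that remains is also informative, because $T\sigma^2\|z\|^2\approx1+\sum_{i\in\mathcal M}b_{ij}^2$ measures the influence of $j$ on the other portal nodes.

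**Remark 3.** The constraints in (2.4) resemble those used to debias the Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Kelner et al. (2024) also iterate nodewise convex programs, in order to rescale a regression design. Negative ridge penalties appear in Kobak et al. (2020). That a dense signal can be detected from about $\sqrt N$ observations by a bias-corrected quadratic statistic is known in regression (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018). Those $\sqrt N$ rates use an isotropic or known design covariance, which is not available here.

### 2.3. Exact Recovery Property

We use the following conditions.

(C1) (SUB-GAUSSIAN NOISE) The $\varepsilon_{it}$ are independent over $i$ and $t$, with mean zero and variance $\sigma_i^2\in[\sigma^2,(1+h)\sigma^2]$. They satisfy $E\exp(u\varepsilon_{it})\le\exp(\kappa^2\sigma^2u^2/2)$ for all real $u$. The bounds $h\ge0$ and $\kappa^2\ge1+h$ are known, while $\sigma>0$ and the $\sigma_i$ are not.

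(C2) (FEW PORTAL NODES) $|\mathcal M|\le s$ for an integer $s\ge1$ with $s^2\log N\le N$.

(C3) (MINIMUM INFLUENCE) $\theta_j\ge\theta>0$ for every $j\in\mathcal M$.

These conditions place no upper bound on the entries or the spectral radius of $B$, and $S$ may be arbitrarily close to singular. Portal nodes may share all their followers, and $\mathcal M$ may be empty. Throughout, $c,C,C_0,C_1,\dots$ are positive constants that depend only on $\kappa$.

**Proposition 1.** *There are constants $C_0,C_1,C_2,C,c$ with the following property. Assume (C1)–(C3), $N\ge C_0$ and $T\ge C_0s^2\log N$. With probability at least $1-1/N$, the matrix $K$ has rank greater than $r$, the matrix $K-\widehat\nu I$ is positive definite, and there is a number $\tau\in[cT/\Delta,1]$ such that:*

*(a) $\tau\psi_j(\mathcal A)\le1+C\eta$ for all $\mathcal A\subseteq\mathcal M$ and $j\notin\mathcal M$;*

*(b) $\tau\psi_j(\mathcal M)\ge(1+h)^{-1}-C\eta$ for all $j\notin\mathcal M$;*

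*(c) $\max_{j\in\mathcal M\setminus\mathcal A}\tau\psi_j(\mathcal A)\ge(1+h)^{-1}+c\tau\theta^2-C\eta$ for all $\mathcal A\subsetneq\mathcal M$.*

Appendix A.2 contains the proof. Part (c) is the main step. A particular portal node may be masked by the others, but an average over the unselected portal nodes shows that they cannot all be masked at once. This replaces an eigenvalue condition.

**Theorem 1.** *There are constants $C_0,\dots,C_3$ with the following property. Assume (C1)–(C3), $N\ge C_0$, and*
$$T\ge C_0s^2\log N,\qquad \theta^2\ge C_0\big\{\delta+h\big(1+\sqrt{N/T}\big)\big\}.\tag{2.5}$$
*Then Algorithm 1 satisfies $P(\widehat{\mathcal M}=\mathcal M)\ge1-1/N$.*

See Appendix A.3 for the proof. With equal variances the signal condition is $\theta^2\ge C_0\delta$. For $T\le N$, this lies a factor of order $\sqrt{T/\log N}$ below the level $\sqrt{N/T}$ at which a spike becomes visible to principal components (Baik et al., 2005).

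**Corollary 1.** *Consider the NAM with arbitrary fixed effects $\alpha\in\mathbb R^N$,*
$$Y_t=\alpha+WDY_t+Z_t\gamma+\mathcal E_t,\qquad D=\operatorname{diag}(d_1,\dots,d_N),$$
*where $W$ has zero diagonal and $I-WD$ is invertible. Let the variables $Z_{it}^\top\gamma+\varepsilon_{it}$ be i.i.d. over $i$ and $t$, with a fixed nondegenerate sub-Gaussian law. Assume (C2), and assume $d_j^2\|W_{\cdot j}\|^2\ge c_0N^\zeta$ whenever $d_j\ne0$, where $c_0>0$ and $\zeta\ge0$. There is a constant $C'$, depending only on $c_0$ and that law, such that if $N\ge C'$ and*
$$T\ge C'\big(s^2\log N+N^{1/2-\zeta}\sqrt{\log N}\big),$$
*then Algorithm 1, applied to the differences $Y_{2t}-Y_{2t-1}$, returns $\{j:d_j\ne0\}$ with probability at least $1-1/N$.*

Neither the network nor the covariates need to be observed. The corollary also covers fixed effects, which Zhu et al. (2019) list as a topic for further work.

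### 2.4. Screening from Shorter Panels

If computing time is not a concern, $s^2$ can be replaced by $s$, and unequal variances cost less. For a set $U$ such that $\mathbb Y_U$ has full column rank, put $Z^U=\mathbb Y_U(\mathbb Y_U^\top\mathbb Y_U)^{-1}$. Write $z_j^U$ for its column indexed by $j\in U$, and $Z_J^U$ for its columns in $J\subseteq U$. With $P_U$ the projection onto the column space of $\mathbb Y_U$, define
$$\widehat\sigma_U^2=\frac{\|(I-P_U)\mathbb Y\|_F^2}{(N-|U|)(T-|U|)},\qquad \phi_j^U=\sum_{i\notin U}(y_i^\top z_j^U)^2+(T-N+|U|)\,\widehat\sigma_U^2\|z_j^U\|^2-1.\tag{2.6}$$
When $U\supseteq\mathcal M$, the statistic $\phi_j^U$ estimates $\theta_j^2$.

Call $\mathcal A$ *adequate* if the following holds for every $J\subseteq\mathcal A^c$ with $1\le|J|\le s$. With $U=\mathcal A\cup J$, the matrix $\mathbb Y_U$ has full column rank and
$$T\widehat\sigma_U^2\|Z_J^U\|^2\le4\kappa^2,\qquad \sum_{j\in J}\phi_j^U\le C_4|J|(\delta+h).\tag{2.7}$$
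Let $\widetilde{\mathcal M}$ be a smallest adequate set of size at most $s$, or the empty set if there is none.

**Theorem 2.** *There are constants $C_0,C_4$ with the following property. Assume (C1)–(C3), $N\ge C_0$, and*
$$T\ge C_0s\log N,\qquad\theta^2\ge C_0(\delta+h).\tag{2.8}$$
*Then $P(\widetilde{\mathcal M}=\mathcal M)\ge1-1/N$.*

This is proved in Appendix A.4. Since $h\le\kappa^2$, unequal variances change only the constant in (2.8) when $T\le\sqrt{N\log N}$.

## 3. POST SCREENING ESTIMATION

After screening, the effects of the portal nodes on the remaining nodes can be estimated by least squares. Let $U$ be the selected set. For $j\in U$ and $i\notin U$, put $\widehat b_{ij}=y_i^\top z_j^U$ and $\widehat\theta_j^{\,2}=\phi_j^U$.

**Theorem 3.** *Let $U=\widehat{\mathcal M}$ under the assumptions of Theorem 1, or $U=\widetilde{\mathcal M}$ under those of Theorem 2, with $C_0$ large enough.*

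*(a) Put $\omega_j^2=1+\sum_{i\in\mathcal M}b_{ij}^2$. With probability at least $1-2/N$, we have $U=\mathcal M$ and*
$$|\widehat\theta_j^{\,2}-\theta_j^2|\le C\{\omega_j^2(\delta+h)+\omega_j\theta_j\eta\}\quad\text{for all }j\in\mathcal M.$$

*(b) Suppose the errors are Gaussian and $h=0$. Fix $j\in\mathcal M$ and a vector $a\in\mathbb R^N$ that is not identically zero outside $\mathcal M$. Let $t^*$ be the $1-\alpha/2$ quantile of the $t$ distribution with $(N-|U|)(T-|U|)$ degrees of freedom. The interval*
$$\sum_{i\notin U}a_i\widehat b_{ij}\ \pm\ t^*\,\widehat\sigma_U\,\|z_j^U\|\Big(\sum_{i\notin U}a_i^2\Big)^{1/2},$$
*taken to be empty when undefined, covers $\sum_{i\notin\mathcal M}a_ib_{ij}$ with probability within $1/N$ of $1-\alpha$.*

The proof is also in Appendix A.4. If $B=WD$, the choice $a=W_{\cdot j}$ gives, after rescaling, an interval for the influential power $d_j$. Only the columns of $W$ that belong to the selected nodes need to be collected.

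## 4. LOWER BOUNDS

### 4.1. The Minimax Boundary

**Theorem 4.** *There are absolute constants $c,N_0$ with the following property. Let $N\ge N_0$, $s\ge2$ and $s^2\log N\le N$. Suppose that*
$$\theta^2\le c(\delta+h)\qquad\text{or}\qquad T\le\frac{c\,s\log N}{\log(2+s\theta^2)}.$$
*Then every estimator of $\mathcal M$ errs with probability at least $1/2$ in some Gaussian model satisfying (C1)–(C3).*

Appendix A.5 gives the proof. By Theorems 2 and 4, the minimax boundary is $\theta^2\asymp\delta+h$ whenever $s\ge2$ and $T\ge C_0s\log N$. Algorithm 1 attains it when $T\ge C_0s^2\log N$ and either $h\lesssim\eta$ or $T\gtrsim N$.

Each part of the boundary has its own cause. The term $\sqrt{N\log N}/T$ is the cost of not knowing how a portal node affects each potential follower. The term $\eta$ comes from pairs of nodes whose mutual influences cancel in their covariance. The term $h$ reflects a failure of identification.

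### 4.2. A Barrier for Low-Degree Methods

Any method that recovers $\mathcal M$ can test whether $\mathcal M$ is empty. The next result limits polynomial tests of this hypothesis, however strong the portal nodes are.

**Theorem 5.** *Let $N\ge N_0$, $s\ge2$, $s^2\log N\le N$ and $\theta>0$, and let the errors be standard Gaussian. Let $P_0$ be the law of $\mathbb Y$ when $B=0$. There is a mixture $P_1$ of models satisfying (C2) and (C3), each with $2\lfloor s/2\rfloor$ portal nodes, with the following property. If $q(T+q)\le\lfloor s/2\rfloor^2$, then every polynomial $f(\mathbb Y)$ of degree at most $q$ satisfies*
$$(E_1f-E_0f)^2\le\frac{3s^2}{N}\operatorname{var}_0(f).$$

The proof, in Appendix A.6, shows that antisymmetric feedback produces negatively spiked sparse principal components. The low-degree calculation for such spikes follows Bandeira et al. (2020), Kelner et al. (2024) and Buhai et al. (2024).

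For example, take $s=\lfloor N^a\rfloor$ with $0<a<1/2$, $\theta^2\ge\sqrt N$, and $s\log N\ll T\ll s^2/\log^2N$. Theorem 2 recovers $\mathcal M$, but no polynomial of degree at most $\log^2N$ separates $P_1$ from $P_0$. Such bounds are customary evidence of computational hardness (Kunisky et al., 2019). They do not rule out all efficient algorithms.

## 5. CONCLUDING REMARKS

Under (C1)–(C3), with the network unobserved and the feedback unrestricted, we have shown the following.

- For $s\ge2$ and $T\gtrsim s\log N$, the minimax boundary for exact recovery is $\theta^2\asymp\delta+h$.
- With equal variances and $T\gtrsim s^2\log N$, a polynomial-time procedure attains the boundary without knowing $s$, $\theta$ or $\sigma$.
- Tests of polylogarithmic degree cannot avoid the factor $s^2$, up to logarithms.
- With Gaussian errors of equal variance, least squares intervals remain valid after screening.

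Several questions are left open. First, with unequal variances and $T\ll N$, Theorem 1 can require more signal than Theorem 2, and we do not know whether efficient methods must pay this price. Second, the instances in Theorem 5 use influences of both signs, so nonnegative influence may be computationally easier. Third, a logarithmic gap remains in the last term of (1.1). Finally, we have not treated serial dependence or latent common shocks, and we have not calibrated the tuning constants numerically.

## APPENDIX

### A.1. Preliminaries

Write $\ell=\log N$. In A.1–A.4 we divide the data by $\sigma$, and $\widehat\sigma^2$ and $\widehat\nu$ by $\sigma^2$. This leaves (2.4) and (2.7) unchanged, so we may take $1\le\sigma_i^2\le1+h\le\kappa^2$. The constant $C_0$ is always chosen last. The generic constants $c,C$ do not depend on it.

**Block form.** Let $\epsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})^\top$. For a fixed set $U\supseteq\mathcal M$, put
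$$X=(\epsilon_k)_{k\in U},\quad E=(\epsilon_i)_{i\notin U},\quad H=I-B_{UU},\quad\Gamma=B_{U^cU},\quad\Lambda=\operatorname{diag}(\sigma_k^2)_{k\in U}.$$
The matrices $X$ and $E$ are independent. The columns of $B$ outside $U$ vanish, so $S$ is block triangular and $H$ is invertible. Model (2.1) becomes
$$\mathbb Y_UH^\top=X,\qquad\mathbb Y_{U^c}=\mathbb Y_U\Gamma^\top+E.\tag{A.1}$$
Hence, for $z\in\mathbb R^T$ and $w=\mathbb Y_U^\top z$,
$$X^\top z=Hw,\qquad\mathbb Y_{U^c}^\top z=\Gamma w+E^\top z.\tag{A.2}$$

**Concentration.** Let $\xi$ be a vector of distinct errors $\varepsilon_{it}$, let $F$ and $a$ be fixed, and let $x\ge1$. Each of the bounds
$$|\xi^\top F\xi-\mathbb E\,\xi^\top F\xi|\le C\rho_F(x),\qquad|a^\top\xi|\le C\|a\|\sqrt x\tag{A.3}$$
holds with probability at least $1-2e^{-x}$, where $\rho_F(x)=\|F\|_F\sqrt x+\|F\|x$. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The second is the Chernoff bound.

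**Lemma 1.** *Let $X\in\mathbb R^{T\times u}$ consist of any $u$ of the columns $\epsilon_i$, and let $\Lambda$ be the diagonal matrix of their variances. Fix a symmetric $F\in\mathbb R^{T\times T}$, vectors $a,b\in\mathbb R^u$ and $g\in\mathbb R^T$, and an orthogonal projection $P$ of rank $k$ on $\mathbb R^u$. For $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:*

*(a) $|a^\top\{X^\top FX-\operatorname{tr}(F)\Lambda\}b|\le C\|a\|\|b\|\rho_F(x)$;*

*(b) $\|X^\top FX-\operatorname{tr}(F)\Lambda\|\le C\rho_F(x+u)$;*

*(c) $\|X^\top g\|^2\le C(u+x)\|g\|^2$;*

*(d) $\|XPX^\top-\operatorname{tr}(P\Lambda)I\|\le C\{\sqrt{k(T+x)}+T+x\}$.*

*Proof.* For (a) and (c), apply (A.3) to $\operatorname{vec}(X)$ with the matrices $ab^\top\otimes F$ and $I\otimes gg^\top$. The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound then gives (b) from (a), and gives (d) from (A.3) with the matrices $P\otimes zz^\top$. ∎

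We also use the following consequence of the resolvent identity. If $\Lambda\succeq I$ and $R$ is symmetric with $\|R\|\le1/2$, then
$$\|(\Lambda+R)^{-1}\|\le2,\qquad\|(\Lambda+R)^{-1}-\Lambda^{-1}+\Lambda^{-1}R\Lambda^{-1}\|\le2\|R\|^2.\tag{A.4}$$

### A.2. Proof of Proposition 1

We apply (A.3) and Lemma 1 at most $CN^3$ times, always with $x=10\ell$. All the resulting bounds therefore hold together with probability at least $1-1/N$. The assumptions give
$$s\le r,\qquad s\eta\le C_0^{-1/2},\qquad(s+\ell)/T\le2\eta.\tag{A.5}$$
The sets $U$ used in this proof are $\mathcal M$ and the sets $\mathcal M\cup\{j\}$ with $j\notin\mathcal M$.

**Step 1. The noise level.** Put $\bar\sigma^2=N^{-1}\sum_i\sigma_i^2$. By Lemma 1(d) and (a), for each of these sets $U$,
$$\|EE^\top-N\bar\sigma^2I\|\le C\Delta,\qquad\max_{i\notin U}\|\epsilon_i\|^2\le CT.\tag{A.6}$$
For the rest of this step take $U=\mathcal M$. Let $P$ project onto the column space of $\Gamma$, which is nonrandom and has dimension at most $s$. By Lemma 1(d),
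$$\|EP\|^2\le CT.\tag{A.7}$$

If $\mathbb Y_{\mathcal M}^\top z=0$, then $z^\top Kz=\|E^\top z\|^2$ by (A.2). The min–max principle gives $\lambda_{s+1}(K)\le N\bar\sigma^2+C\Delta$. For every unit vector $z$, (A.2) also gives
$$z^\top Kz\ge\|(I-P)E^\top z\|^2\ge\|E^\top z\|^2-\|EP\|^2\ge N\bar\sigma^2-C\Delta.\tag{A.8}$$
So every $\lambda_i(K)$ with $i>r$ lies within $C\Delta$ of $N\bar\sigma^2$.

Next, $\mathbb Y$ differs from $E$, padded with zero columns, by a matrix of rank at most $r$. By the Eckart–Young theorem,
$$\|E\|_F^2-2r\|E\|^2\le\sum_{i>r}\lambda_i(K)\le\|E\|_F^2.$$
As $N\to\infty$, uniformly under our assumptions, $\|E\|_F^2=NT\bar\sigma^2\{1+o(1)\}$ by (A.3). Also $r\|E\|^2\le Cr(N+T)=o(NT)$ and $r=o(T)$. Hence $K$ has rank greater than $r$. Rounding changes $N\widehat\sigma^2$ by at most $C$, so
$$\bar\sigma^2/2\le\widehat\sigma^2\le2\bar\sigma^2,\qquad N|\widehat\sigma^2-\bar\sigma^2|\le C\Delta.\tag{A.9}$$
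At most $2N$ points of the rounding grid satisfy (A.9). By a union bound over them, we may treat $\widehat\nu$ as a nonrandom number $\nu$.

**Step 2. The resolvent.** No constant so far depends on $C_1$. Choose $C_1\ge4$ large. By (A.6), (A.8) and (A.9), we then have $K-\nu I\succ0$, and the eigenvalues of $EE^\top-\nu I$ lie in $[C_1\Delta/4,\,3\kappa^2C_1\Delta]$ for each $U$. Put
$$G=G_U=(EE^\top-\nu I)^{-1},\qquad\tau_U=\operatorname{tr}G_U,\qquad\tau=\tau_{\mathcal M}.$$
Then
$$cT/\Delta\le\tau_U\le1,\qquad\|G\|\le C\tau_U/T,\qquad\|G\|_F\le C\tau_U/\sqrt T.\tag{A.10}$$
The matrix $G_{\mathcal M\cup\{j\}}-G_{\mathcal M}$ has rank at most one and norm at most $C\tau/T$. Hence $|\tau_U/\tau-1|\le C/T$.

For $U=\mathcal M$, (A.7) gives $\|PE^\top GEP\|\le4CT/(C_1\Delta)$, with the constant $C$ of (A.7). We take $C_1$ so large that this is at most $1/2$. Then
$$\Gamma^\top(I-E^\top GE)\Gamma\succeq\tfrac12\Gamma^\top\Gamma.\tag{A.11}$$

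Define $R$ by $X^\top GX=\tau_U(\Lambda+R)$. Condition on $E$, on the event (A.6) for this $U$, and apply Lemma 1 with $F=G/\tau_U$. By (A.5) and (A.10), $\|R\|^2\le C\eta\le1/4$. For each nonrandom pair $a,b$ used below, Lemma 1(a) applied to $\Lambda^{-1}a,\Lambda^{-1}b$, together with (A.4), gives
$$|a^\top\{(\Lambda+R)^{-1}-\Lambda^{-1}\}b|\le C\eta\|a\|\|b\|.\tag{A.12}$$

**Step 3. Non-portal nodes.** Let $j\notin\mathcal M$ and $U=\mathcal M\cup\{j\}$. Let $e_j$ be the coordinate vector of $j$, so that $He_j=e_j$ and $\Gamma e_j=0$. By (A.2), the constraint $\mathbb Y_U^\top z=e_j$ is equivalent to $X^\top z=e_j$. Under this constraint the objective in (2.4) is $z^\top G^{-1}z$. Its minimizer and minimum are
$$z^*=GX(X^\top GX)^{-1}e_j,\qquad v_j=e_j^\top(X^\top GX)^{-1}e_j.$$
By (A.12) and $|\tau_U/\tau-1|\le C/T$, we have $|\tau v_j-\sigma_j^{-2}|\le C\eta$.

We check that $z^*$ meets the remaining constraints. For $i\notin U$, put $\xi=X^\top G\epsilon_i/\tau_U$. The vector $G\epsilon_i/\tau_U$ depends only on $E$ and has norm at most $C/\sqrt T$. By (A.3), Lemma 1(c) and (A.5), $|\xi_j|\le C\eta$ and $\|\xi\|^2\le C\eta$. Therefore
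$$|y_i^\top z^*|=|\epsilon_i^\top z^*|=|\xi^\top(\Lambda+R)^{-1}e_j|\le|\xi_j|+2\|\xi\|\|R\|\le C\eta.$$
Take $C_2$ to be this last constant. Then $z^*$ is feasible in (2.4) for every $\mathcal A\subseteq\mathcal M$. So $\psi_j(\mathcal A)\le v_j$, with equality when $\mathcal A=\mathcal M$. This proves (a) and (b).

**Step 4. A quadratic form for the portal nodes.** Let $U=\mathcal M\ne\emptyset$. For $z\in\mathbb R^T$, put $w=\mathbb Y_{\mathcal M}^\top z$, $g=E\Gamma w$ and $z'=z+Gg$. For $j\in\mathcal M$, the objective in (2.4) is at least
$$\|\Gamma w+E^\top z\|^2-\nu\|z\|^2=\|\Gamma w\|^2-g^\top Gg+z'^\top G^{-1}z'.$$
By (A.2), $X^\top z'=(H+\Xi)w$, where $\Xi=X^\top GE\Gamma$. Also $z'^\top G^{-1}z'\ge(X^\top z')^\top(X^\top GX)^{-1}X^\top z'$. So $\tau$ times the objective is at least $w^\top Qw$, where
$$Q=\tau\Gamma^\top(I-E^\top GE)\Gamma+(H+\Xi)^\top(\Lambda+R)^{-1}(H+\Xi).$$
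By (A.11), $Q\succeq0$.

Write $B_0=B_{\mathcal M\mathcal M}$, so that $H=I-B_0$. Setting $\Xi$ and $R$ to zero in $Q$ gives
$$\bar Q=\Lambda^{-1}-\Lambda^{-1}B_0-B_0^\top\Lambda^{-1}+V,\qquad V=B_0^\top\Lambda^{-1}B_0+\tau\Gamma^\top(I-E^\top GE)\Gamma\succeq0.$$
Put $x_j=V_{jj}$ and $a_j=\sqrt{1+x_j}$. Since $B_0$ has zero diagonal, $\bar Q_{jj}=\sigma_j^{-2}+x_j$. By (A.11) and $\tau\le1$,
$$x_j\ge\kappa^{-2}\|B_0e_j\|^2+\tfrac12\tau\|\Gamma e_j\|^2\ge c\tau\theta_j^2.\tag{A.13}$$
In particular, $\|He_j\|\le\kappa a_j$. Conditionally on $E$, Lemma 1(c) with (A.5), (A.7) and (A.10) gives
$$\|\Xi e_j\|^2\le C(s+\ell)\|GE\Gamma e_j\|^2\le C\,\frac{s+\ell}{T}\,\tau^2\|\Gamma e_j\|^2\le C\eta x_j.$$
Apply (A.12) to the nonrandom pairs $He_j,He_k$. We obtain, for all $j,k\in\mathcal M$,
$$|Q_{jk}-\bar Q_{jk}|\le C\big\{\eta a_ja_k+\sqrt\eta\,(a_k\sqrt{x_j}+a_j\sqrt{x_k})\big\}.\tag{A.14}$$

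**Step 5. Averaging over the unselected portal nodes.** This step is deterministic, so it applies to all $\mathcal A\subsetneq\mathcal M$ at once. Let $J=\mathcal M\setminus\mathcal A$, $m=|J|$ and $\bar x=m^{-1}\sum_{j\in J}x_j$.

If $z$ is feasible for $\psi_j(\mathcal A)$ with $j\in J$, then $w=e_j+u$, where $u$ is supported on $J\setminus\{j\}$ and $|u_k|\le\lambda$. Since $u^\top Qu\ge0$,
$$\tau\psi_j(\mathcal A)\ge Q_{jj}-2\lambda\sum_{k\in J\setminus\{j\}}|Q_{jk}|.\tag{A.15}$$
This also holds if the program is infeasible.

We have $|V_{jk}|\le\sqrt{x_jx_k}$, and $\|B_{JJ}\|_F^2\le\kappa^2m\bar x$ by (A.13). By the Cauchy–Schwarz inequality,
$$\frac1m\sum_{j,k\in J,\ j\ne k}|\bar Q_{jk}|\le\frac2m\sum_{j,k\in J}|b_{jk}|+\frac1m\Big(\sum_{j\in J}\sqrt{x_j}\Big)^2\le2\kappa\sqrt{m\bar x}+m\bar x.$$
Put $\chi=\eta(1+\bar x)+\sqrt{\eta\bar x(1+\bar x)}$. The same inequality applied to (A.14) gives
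$$\frac1m\sum_{j\in J}|Q_{jj}-\bar Q_{jj}|\le C\chi,\qquad\frac1m\sum_{j,k\in J}|Q_{jk}-\bar Q_{jk}|\le Cm\chi.$$

For large $C_0$, (A.5) gives $\lambda m\le1/8$. Then $2\lambda m\bar x\le\bar x/4$ and $\lambda\sqrt{m\bar x}\le\sqrt{\lambda\bar x}\le C\chi$. Averaging (A.15) over $J$ yields
$$\frac1m\sum_{j\in J}\tau\psi_j(\mathcal A)\ge\frac1{1+h}+\frac34\bar x-C\chi.$$
Finally, $C\chi\le\bar x/8+C'\eta(1+\bar x)\le\bar x/4+C'\eta$ for another constant $C'$, once $C_0$ is large. The average is thus at least $(1+h)^{-1}+\bar x/2-C'\eta$. With (A.13), this proves (c). ∎

### A.3. Proofs of Theorem 1 and Corollary 1

Work on the event of Proposition 1. By (a) and (b), we can choose $C_3$ so that the inequality in Step 2 of the algorithm fails at $\mathcal A=\mathcal M$, for all sufficiently small $\eta$.

By (2.5), $\theta^2\ge C_0(\eta+h)\Delta/T$, so $\tau\theta^2\ge cC_0(\eta+h)$. For large $C_0$, part (c) then gives, for every $\mathcal A\subsetneq\mathcal M$,
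$$\max_{j\in\mathcal M\setminus\mathcal A}\tau\psi_j(\mathcal A)>(1+h)(1+C_3\eta)(1+C\eta).$$
By (a), every non-portal has $\tau\psi_j(\mathcal A)\le1+C\eta$, and non-portals exist by (C2). So the algorithm does not stop at $\mathcal A$, and the node it adds is a portal node. By induction it reaches $\mathcal M$, where it stops. This proves Theorem 1.

For Corollary 1, the $\lfloor T/2\rfloor$ differences satisfy (2.1) with $B=WD$ and i.i.d. centered sub-Gaussian errors. Thus (C1) holds with $h=0$, and (C3) holds with $\theta^2=c_0N^\zeta$. The assumed bound on $T$ implies (2.5). ∎

### A.4. Proofs of Theorems 2 and 3

Call a pair $(U,J)$ *relevant* if $\mathcal M\subseteq U$, $J\subseteq U$, $1\le m=|J|\le s$ and $|U\setminus\mathcal M|\le m$. Let $H_J$ and $\Gamma_J$ consist of the columns of $H$ and $\Gamma$ in $J$.

**Lemma 2.** *Assume (C1), (C2), $N\ge C_0$ and $T\ge C_0s\ell$. With probability at least $1-1/N$, the following hold for every relevant pair. The matrix $\mathbb Y_U$ has full column rank,*
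$$\frac{\|H_J\|^2}{4\kappa^2}\le T\widehat\sigma_U^2\|Z_J^U\|^2\le4\kappa^2\|H_J\|^2,\tag{A.16}$$
*and*
$$\Big|\sum_{j\in J}(\phi_j^U-\theta_j^2)\Big|\le C\big\{m\|H_J\|^2(\delta+h)+\eta\sqrt m\,\|H_J\|\,\|\Gamma_J\|_F\big\}.\tag{A.17}$$

*Proof.* There are at most $N^{3m}$ relevant pairs with $|J|=m$. For each we use a bounded number of concentration bounds with $x=10m\ell$. The total failure probability is at most $1/N$.

Fix a pair. Write $n=N-|U|$, $\bar\sigma_U^2=n^{-1}\sum_{i\notin U}\sigma_i^2$ and $Z=Z_J^U$. Now define $R$ by $X^\top X=T(\Lambda+R)$. By Lemma 1(b), $\|R\|^2\le Cs\ell/T\le1/4$. By (C2), also $\|R\|^2\le C\delta$. From (A.1), $\mathbb Y_U$ has full column rank and
$$Z=X(X^\top X)^{-1}H_J,\qquad TZ^\top Z=H_J^\top(\Lambda+R)^{-1}H_J,\qquad\mathbb Y_{U^c}^\top Z=\Gamma_J+E^\top Z.$$
In particular, $\|H_J\|^2/(2\kappa^2)\le T\|Z\|^2\le2\|H_J\|^2$.

We have $\|(I-P_U)\mathbb Y\|_F=\|(I-P_U)E\|_F$, and $P_U$ depends only on $X$. Conditionally on $X$, (A.3) gives
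$$|\widehat\sigma_U^2-\bar\sigma_U^2|\le C\sqrt{s\ell/(NT)}.$$
So $1/2\le\widehat\sigma_U^2\le2\kappa^2$, which proves (A.16). Since $s\le\min(N,T)$, we also have $(1+N/T)|\widehat\sigma_U^2-\bar\sigma_U^2|\le C\delta$. Hence, up to an error of at most $Cm\|H_J\|^2\delta$, the sum $\sum_{j\in J}\phi_j^U$ equals
$$\|\Gamma_J\|_F^2+2\operatorname{tr}(\Gamma_J^\top E^\top Z)+\big(\|E^\top Z\|_F^2-n\bar\sigma_U^2\|Z\|_F^2\big)+T\bar\sigma_U^2\|Z\|_F^2-m.$$

Condition on $X$ and apply (A.3). The second term is linear in $E$, and its absolute value is at most
$$C\sqrt x\,\|Z\Gamma_J^\top\|_F\le C\eta\sqrt m\,\|H_J\|\|\Gamma_J\|_F.$$
The third term is a centered quadratic form with matrix $I_n\otimes ZZ^\top$. Its absolute value is at most $C\|Z\|^2(\sqrt{nmx}+x)\le Cm\|H_J\|^2\delta$.

For the fourth term, put $F=\Lambda^{-1}H_JH_J^\top\Lambda^{-1}$. By (A.4),
$$\big|T\|Z\|_F^2-\operatorname{tr}(H_J^\top\Lambda^{-1}H_J)\big|\le|\operatorname{tr}(FR)|+2m\|H_J\|^2\|R\|^2.$$
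Here $\operatorname{tr}(FR)$ is a centered quadratic form in $X$ with matrix $F\otimes I_T/T$. By (A.3), its absolute value is at most $Cm\|H_J\|^2\eta$. Also $\|\bar\sigma_U^2\Lambda^{-1}-I\|\le h$. So the fourth term is within $Cm\|H_J\|^2(\delta+h)$ of $\|H_J\|_F^2$.

Since $B$ has zero diagonal, $\|H_J\|_F^2+\|\Gamma_J\|_F^2-m=\sum_{j\in J}\theta_j^2$. This proves (A.17). ∎

**Proof of Theorem 2.** Work on the event of Lemma 2. First let $\mathcal A=\mathcal M$, and let $J\subseteq\mathcal M^c$ with $1\le|J|\le s$. The pair $(\mathcal M\cup J,J)$ is relevant, with $\|H_J\|=1$, $\Gamma_J=0$ and $\theta_j=0$ on $J$. So (2.7) holds when $C_4$ is the constant in (A.17). Thus $\mathcal M$ is adequate.

Now let $\mathcal A\ne\mathcal M$ with $|\mathcal A|\le|\mathcal M|$. Take $J=\mathcal M\setminus\mathcal A$, which is nonempty, and $U=\mathcal A\cup J$. This pair is relevant because $|\mathcal A\setminus\mathcal M|\le|J|$. If the first inequality in (2.7) holds, then $\|H_J\|\le4\kappa^2$ by (A.16). Using (A.17) and $\eta^2\le\delta$,
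$$\sum_{j\in J}\phi_j^U\ge\sum_{j\in J}\theta_j^2-\tfrac12\|\Gamma_J\|_F^2-Cm(\delta+h)\ge m\{\theta^2/2-C(\delta+h)\}.$$
For large $C_0$ this violates the second inequality in (2.7). Hence $\mathcal M$ is the unique smallest adequate set. ∎

**Proof of Theorem 3.** The selected set equals $\mathcal M$ with probability at least $1-1/N$. Part (a) is (A.17) for the pairs $(\mathcal M,\{j\})$, for which $\|H_J\|=\omega_j$ and $\|\Gamma_J\|_F\le\theta_j$.

For (b), first form the interval with the nonrandom set $U=\mathcal M$. Conditionally on $X$,
$$(\widehat b_{ij}-b_{ij})_{i\notin U}=E^\top z_j^U\sim N(0,\sigma^2\|z_j^U\|^2I).$$
Since $P_Uz_j^U=z_j^U$, this vector is conditionally independent of $(I-P_U)E$. The variable $\|(I-P_U)E\|_F^2/\sigma^2$ is chi-squared with $(N-|U|)(T-|U|)$ degrees of freedom. So this interval has coverage exactly $1-\alpha$. It coincides with the stated interval whenever the selected set is $\mathcal M$. ∎

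### A.5. Proof of Theorem 4

We use Fano's inequality in the following form. Given laws $P^{(1)},\dots,P^{(k)}$ and any law $P_0$, every estimator of the index has average error probability at least
$$1-\frac{\max_i\operatorname{KL}(P^{(i)}\|P_0)+\log2}{\log k}.$$
Unless stated otherwise, the errors are standard Gaussian, and $P_0$ corresponds to $B=0$. Fix disjoint node sets $I_1,I_2$ of size $n=\lfloor N/2\rfloor$.

**One portal node with unknown effects.** For $j\in I_1$, let $b_{ij}=\pm\theta/\sqrt n$ for $i\in I_2$, with independent uniform signs, and let all other entries vanish. Then $B^2=0$, $\mathcal M=\{j\}$ and $\theta_j=\theta$. Let $P^{(j)}$ be the resulting mixture.

The series outside $I_2$ have the same law under $P^{(j)}$ and $P_0$. Given these series, the $y_i$ with $i\in I_2$ are independent under $P^{(j)}$, with law $\frac12N(g,I)+\frac12N(-g,I)$, where $g=\theta y_j/\sqrt n$. The likelihood ratio of this law to $N(0,I)$ has second moment $\cosh\|g\|^2$. Its divergence from $N(0,I)$ is therefore at most $\log\cosh\|g\|^2\le\|g\|^4/2$. Thus
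$$\operatorname{KL}(P^{(j)}\|P_0)\le\frac{\theta^4T(T+2)}{2n}.$$
Fano's inequality with $k=n$ gives error at least $1/2$ when $\theta^2\le c\sqrt{N\ell}/T$.

**Antisymmetric feedback.** Let $1\le m\le s/2$. Let $u,v$ be unit vectors supported in $I_1,I_2$ respectively, each with $m$ nonzero entries equal to $\pm m^{-1/2}$. Put
$$B=\theta\sqrt m\,(uv^\top-vu^\top).\tag{A.18}$$
This matrix has zero diagonal and exactly $2m$ nonzero columns, each of norm $\theta$. Moreover $S^\top S=I-B^2=I+m\theta^2(uu^\top+vv^\top)$. So $S$ is invertible and
$$\operatorname{cov}(Y_t)=I-\beta(uu^\top+vv^\top),\qquad\beta=\frac{m\theta^2}{1+m\theta^2}.\tag{A.19}$$
The divergence of this model from $P_0$ is
$$T\{\log(1+m\theta^2)-\beta\}\le T\min\{m^2\theta^4/2,\ \log(1+m\theta^2)\}.$$
Taking positive entries gives $\binom nm^2$ models with distinct portal sets. For large $N$ we have $n/m\ge\sqrt N$, so the logarithm of this number is at least $m\ell$.

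With $m=1$, Fano's inequality gives error at least $1/2$ when $\theta^2\le c\eta$. With $m=\lfloor s/2\rfloor$, it does so when $T\le cs\ell/\log(2+s\theta^2)$.

**Unequal variances.** For $m=1$, the matrix (A.19) is diagonal, with entries $1$ and $(1+\theta^2)^{-1}$. If $\theta^2\le h$, the same law arises from $B=0$ with errors that satisfy (C1) for $\sigma^2=(1+\theta^2)^{-1}$. The two models have different portal sets. Every estimator therefore errs with probability at least $1/2$ in one of them.

Since $\delta+h$ is at most three times the largest of $\sqrt{N\ell}/T$, $\eta$ and $h$, the theorem follows. ∎

### A.6. Proof of Theorem 5

Use (A.18) with $m=\lfloor s/2\rfloor$. Draw $u$ and $v$ independently, with uniform supports and signs. By (A.19), the likelihood ratio of $P_1$ to $P_0$ factors as $L=L_1L_2$, where $L_i$ depends only on the series in $I_i$. Here $L_1$ is the average over $u$ of
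$$L_u=\prod_{t=1}^T\varphi(u^\top Y_t),$$
and $\varphi$ is the bounded density ratio of $N(0,1-\beta)$ to $N(0,1)$. Norms and inner products below are in $L^2(P_0)$. The superscript $\le q$ denotes projection onto polynomials of degree at most $q$.

Let $u'$ be an independent copy of $u$, and put $\rho=u^\top u'$. The normalized Hermite polynomials satisfy $E_0\{\mathsf h_a(u^\top Y_t)\mathsf h_b(u'^\top Y_t)\}=\rho^a1\{a=b\}$. So the degree-$k$ components of $L_u$ and $L_{u'}$ have inner product equal to $\rho^k$ times a coefficient that does not depend on $u,u'$. Gaussian integration gives $\langle L_u,L_{u'}\rangle=(1-\beta^2\rho^2)^{-T/2}$ for all unit vectors $u,u'$, which determines these coefficients. Hence
$$\|L_1^{\le q}\|^2=1+\sum_{1\le k\le q/2}\frac{\beta^{2k}}{k!}\prod_{i=0}^{k-1}\Big(\frac T2+i\Big)\,\mathbb E\rho^{2k}.$$

Let $O$ be the number of coordinates shared by the supports of $u$ and $u'$, and put $\pi=m^2/n\le s^2/N\le1$. Given $O$, the variable $m\rho$ is a sum of $O$ independent signs. Therefore
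$$\mathbb E(\rho^{2k}\mid O)\le(2k-1)!!\,O^km^{-2k}\le2^kk!\,O^km^{-2k}.$$
The variable $O$ is hypergeometric, and its $i$th factorial moment is at most $\pi^i\le\pi$ for $i\ge1$. Expand $O^k$ in falling factorials. The coefficients are nonnegative and sum to at most $k^k$, so $\mathbb EO^k\le\pi k^k$. Since $\beta<1$ and $q(T+q)\le m^2$,
$$\|L_1^{\le q}\|^2\le1+\pi\sum_{1\le k\le q/2}\Big\{\frac{k(T+q)}{m^2}\Big\}^k\le1+\pi\sum_{k\ge1}2^{-k}=1+\pi.$$

The same bound holds for $L_2$. The two factors depend on disjoint variables, so $\|L^{\le q}\|^2\le(1+\pi)^2\le1+3\pi$. For $f$ of degree at most $q$, the Cauchy–Schwarz inequality now gives
$$(E_1f-E_0f)^2=\langle L^{\le q}-1,\ f-E_0f\rangle^2\le3\pi\operatorname{var}_0(f)\le\frac{3s^2}{N}\operatorname{var}_0(f).\qquad∎$$
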